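# A SHORT PROOF OF THE CASAS–TRÖLTZSCH SECOND ORDER NECESSARY CONDITIONS FOR ELLIPTIC BOUNDARY CONTROL WITH FINITELY MANY STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the boundary control of an elliptic equation with a monotone nonlinear boundary condition, under bounds on the control and finitely many $C^2$ equality and inequality constraints on the state. Casas and Tröltzsch proved that the second derivative of the Lagrangian at a local solution is nonnegative in every bounded critical direction, provided that the gradients of the active state constraints are independent on a set where the control stays away from its bounds. We give a short proof under the same hypotheses. One application of the $C^1$ implicit function theorem yields a family of feasible controls, along which both the first and the second order conditions are read off. No density argument, multiplier rule or second derivative of the control-to-state mapping is needed.

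**Key words.** Boundary control, semilinear elliptic equations, second order conditions, state constraints, critical directions

**AMS subject classifications.** 49K20, 35J25

**1. Introduction.** This paper gives a new proof of the main result of Casas and Tröltzsch [4, Theorem 5.2], a second order necessary condition for an elliptic boundary control problem with control bounds and finitely many state constraints. We keep their assumptions on the data, their regularity assumption (4.1) and their full cone of critical directions. The first order conditions, which enter the statement, are proved as well.

The proof in [4] has two parts. The first solves the state equation for all controls, shows that the control-to-state mapping is of class $C^2$, and computes the second derivatives of the reduced functionals. The second quotes a multiplier rule and constructs feasible $C^2$ arcs tangent to a critical direction $h$. Since the optimal control $\bar u$ may come arbitrarily close to its bounds without touching them, this is done only for special $h$. A general critical direction is then truncated, corrected so as to be critical again, and recovered in a second passage to the limit.

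Abstract versions were given by Casas and Tröltzsch [5] and, under weaker constraint qualifications which we do not treat, by Bonnans and Zidani [2] and Wachsmuth [15]. They assume that the reduced functionals are twice differentiable, so they do not replace the first part. The shortest derivation known to us, [15, Theorem 4.2], quotes the general second order condition of Bonnans and Shapiro [1, Proposition 3.53] and a density theorem for critical directions.

We avoid these steps by starting from the projection of $\bar u+th$ onto the control bounds. This curve need not be differentiable in $L^\infty(\Gamma)$. It can nevertheless be inserted as a *parameter* into a smooth system, formed by the state equation and the active state constraints. Solving that system gives feasible controls for every direction of the linearized cone. Their difference quotients converge only boundedly and almost everywhere, but this suffices in Taylor's formula for the Lagrangian.

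The ingredients have their own history. The correcting functions $h_j$ come from [4]. Making the active constraints equal to their linearizations, and then expanding the Lagrangian, is the textbook method in finite dimensions; see Nocedal and Wright [12, Lemma 12.2 and Theorem 12.5]. For expansions along feasible sequences in Banach spaces, see Maurer and Zowe [9] and Christof and Wachsmuth [7]. Truncation at the bounds underlies the polyhedricity results of Mignot [10] and Haraux [8]. Expanding in state and control together, with the help of the adjoint state, is familiar from Casas, Tröltzsch and Unger [6] and was used recently by Vexler [14]. Our contribution is their combination in Lemma 4.1, which we have not seen elsewhere.

Sections 2 and 3 contain the setting. The feasible controls and the multipliers are constructed in section 4, and the main theorem is proved in section 5.

Apart from standard functional analysis, we quote one result: the Hölder estimate for the *linear* Robin problem. It is needed already to give a meaning to the statement of the theorem.

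**2. State Equation.** Throughout, $\Omega\subset\mathbb R^n$ is open and bounded, and its boundary $\Gamma$ is Lipschitz. By a *state* of a control $u\in L^\infty(\Gamma)$ we mean a weak solution $y\in H^1(\Omega)\cap C(\bar\Omega)$ of

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(\cdot,y,u)\ \text{ on }\Gamma. \tag{2.1}$$

The function $b(x,y,u)$ is measurable in $x$ and $C^2$ in $(y,u)$, with $b_y\le0$; subscripts $y,u$ on the data denote partial derivatives. For some $p\in(n-1,\infty)$ and every $M>0$ there are $\psi_M\in L^p(\Gamma)$ and $C_M>0$ such that

$$|b(x,0,u)|\le\psi_M(x),\qquad \sum_{1\le i+j\le2}|\partial_y^i\partial_u^jb(x,y,u)|\le C_M \tag{2.2}$$

for a.e. $x$ and $|y|,|u|\le M$. A control has at most one state, denoted by $y_u$: test the difference of two equations with the difference of the solutions and use $b_y\le 0$. Every control does have a state, but we shall not use this fact, since the states we need will be constructed.

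We now recall the linear theory for $n\ge2$. (For $n=1$ it is elementary, with arbitrary exponents in $(1,\infty)$, and the later sections are unchanged.) The following statement is the Lax–Milgram lemma combined with Nittka [11, Theorem 3.14(iv)].

THEOREM 2.1. *Let $\beta\in L^\infty(\Gamma)$, $\beta\le0$, $q>n/2$, $r>n$ and $p>n-1$. For $\xi\in L^q(\Omega)$, $\Xi\in L^r(\Omega)^n$ and $\eta\in L^p(\Gamma)$ there is a unique $z\in H^1(\Omega)$ such that, for all $\omega\in H^1(\Omega)$,*

$$\int_\Omega(\nabla z\cdot\nabla\omega+z\omega)\,dx-\int_\Gamma\beta z\omega\,dS=\int_\Omega(\xi\omega+\Xi\cdot\nabla\omega)\,dx+\int_\Gamma\eta\omega\,dS. \tag{2.3}$$

*For some $\alpha\in(0,1)$, the linear mapping $(\xi,\Xi,\eta)\mapsto z$ is bounded into $C^\alpha(\bar\Omega)$.*

In particular, states are Hölder continuous. Adjoint states are understood as in [4, (3.3)–(3.4)]. Given a measure $\mu\in C(\bar\Omega)^*$, the solution of

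$$-\Delta\varphi+\varphi=\mu|_\Omega\ \text{ in }\Omega,\qquad\partial_\nu\varphi=\beta\varphi+\mu|_\Gamma\ \text{ on }\Gamma \tag{2.4}$$

is the function $\varphi$ which belongs to $W^{1,s}(\Omega)$ for all $s<n/(n-1)$ and satisfies

$$\int_\Omega\varphi\xi\,dx+\int_\Gamma\varphi\eta\,dS=\langle\mu,z\rangle\quad\text{whenever (2.3) holds with }\Xi=0. \tag{2.5}$$

It exists by the usual transposition argument [13]. Indeed, for $1<s<n/(n-1)$, Theorem 2.1 with $q=r=s/(s-1)$ gives a bounded solution operator $R:W^{1,s}(\Omega)^*\to C(\bar\Omega)$, and we take $\varphi=R^*\mu$. Then (2.5) holds for bounded $\xi$ and $\eta=0$, which determines $\varphi$ independently of $s$. It holds in general because $(\xi,\eta)$ defines an element of $W^{1,s}(\Omega)^*$ when $s$ is close to $n/(n-1)$.

**3. The Control Problem.** The cost functional is

$$J(y,u)=\int_\Omega f(x,y(x))\,dx+\int_\Gamma g(x,y(x),u(x))\,dS.$$

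Here $f$ and $g$ are measurable in $x$ and $C^2$ in the remaining variables, $f(\cdot,0)\in L^1(\Omega)$ and $g(\cdot,0,0)\in L^1(\Gamma)$. For every $M>0$ there are $\psi^1_M\in L^1(\Omega)$ and $\psi_M^2\in L^1(\Gamma)$ such that

$$|f_y(x,y)|+|f_{yy}(x,y)|\le\psi^1_M(x),\qquad\sum_{1\le i+j\le2}|\partial_y^i\partial_u^jg(x,y,u)|\le\psi^2_M(x) \tag{3.1}$$

for a.e. $x$ and $|y|,|u|\le M$. Given $u_a\le u_b$ in $L^\infty(\Gamma)$ and $C^2$ functionals $F_1,\dots,F_m$ on $C(\bar\Omega)$, we study

$$(\mathrm P)\quad\begin{cases}\text{Minimize }J(y_u,u),\\ u_a\le u\le u_b\ \text{ a.e. on }\Gamma,\\ F_j(y_u)=0\ \text{ for }1\le j\le m_1,\qquad F_j(y_u)\le0\ \text{ for }m_1<j\le m.\end{cases}$$

From now on $\bar u$ is a *local solution*: it is feasible and minimizes the cost among the feasible controls of some $L^\infty(\Gamma)$-neighborhood. Its state is $\bar y$. A bar over $b,f,g$ or their derivatives indicates evaluation at $(\bar y,\bar u)$.

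Take $\beta=\bar b_y$ in section 2, and let $T:L^p(\Gamma)\to C(\bar\Omega)$ be the bounded operator $\eta\mapsto z$ given by (2.3) with $\xi=0$, $\Xi=0$. For $v\in L^\infty(\Gamma)$, the function $z_v=T(\bar b_uv)$ solves the linearized equation

$$-\Delta z_v+z_v=0\ \text{ in }\Omega,\qquad\partial_\nu z_v=\bar b_yz_v+\bar b_uv\ \text{ on }\Gamma. \tag{3.2}$$

Let $\bar\varphi_0,\dots,\bar\varphi_m$ be the solutions of (2.4) for the measures

$$\langle\mu_0,z\rangle=\int_\Omega\bar f_yz\,dx+\int_\Gamma\bar g_yz\,dS,\qquad\mu_j=F_j'(\bar y)\quad(1\le j\le m).$$

By (2.5), the linearized cost and constraints are

$$\begin{aligned}\ell_0(v)&:=\langle\mu_0,z_v\rangle+\int_\Gamma\bar g_uv\,dS=\int_\Gamma(\bar\varphi_0\bar b_u+\bar g_u)v\,dS,\\ \ell_j(v)&:=F_j'(\bar y)z_v=\int_\Gamma\bar\varphi_j\bar b_uv\,dS\qquad(1\le j\le m).\end{aligned} \tag{3.3}$$

Finally, put

$$N(z,v)=b(\cdot,\bar y+z,\bar u+v)-\bar b-\bar b_yz.$$

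By (2.2), $b_y$ and $b_u$ are bounded and Lipschitz on bounded sets of $(y,u)$, uniformly in $x$. Hence $N:C(\bar\Omega)\times L^\infty(\Gamma)\to L^\infty(\Gamma)$ is of class $C^1$, with $N(0,0)=0$ and $N'(0,0)(z,v)=\bar b_uv$. Subtracting the equation of $\bar y$ from (2.1), we see that

$$\bar y+z\ \text{ is the state of }\ \bar u+v\quad\Longleftrightarrow\quad z=TN(z,v). \tag{3.4}$$

**4. First Order Necessary Optimality Conditions.** Let $I_0=\{j:F_j(\bar y)=0\}$ and $\Gamma_\epsilon=\{x\in\Gamma:u_a(x)+\epsilon\le\bar u(x)\le u_b(x)-\epsilon\}$. The regularity assumption is

$$\begin{cases}\text{there are }\epsilon>0\text{ and }h_j\in L^\infty(\Gamma),\ j\in I_0,\text{ vanishing outside }\Gamma_\epsilon,\\ \text{such that }\ell_i(h_j)=\delta_{ij}\ \text{ for all }i,j\in I_0.\end{cases} \tag{4.1}$$

This is assumption (4.1)–(4.2) of [4]. (There $\ell_j$ is written as the derivative of $u\mapsto F_j(y_u)$ at $\bar u$. The two agree by implicit differentiation of (3.4).)

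The *linearized cone* $K$ consists of the $h\in L^\infty(\Gamma)$ such that

$$\begin{gathered}h\ge0\ \text{ a.e. on }\{\bar u=u_a\},\qquad h\le0\ \text{ a.e. on }\{\bar u=u_b\},\\ \ell_j(h)=0\ \text{ for }1\le j\le m_1,\qquad\ell_j(h)\le0\ \text{ for }j\in I_0,\ j>m_1.\end{gathered}$$

Both optimality conditions will come from the next lemma. Sums over $i$ run through $I_0$.

LEMMA 4.1. *Suppose that (4.1) holds and let $h\in K$. For all small $t>0$ there is a feasible control $u_t=\bar u+tv_t$, with state $y_t=\bar y+t\zeta_t$, such that*

$$F_j(y_t)=t\,\ell_j(h)\quad(j\in I_0),\qquad|v_t|\le|h|+\sum_i|h_i|\ \text{ a.e.}, \tag{4.2}$$

$$v_t\to h\ \text{ a.e. on }\Gamma\quad\text{and}\quad\zeta_t\to z_h\ \text{ in }C(\bar\Omega)\quad\text{as }t\downarrow0. \tag{4.3}$$

*Proof.* Consider the system

$$z-TN\Big(z,\,w+\sum_i\gamma_ih_i\Big)=0,\qquad F_j(\bar y+z)-t\,\ell_j(h)=0\quad(j\in I_0), \tag{4.4}$$

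with unknowns $(z,\gamma)\in C(\bar\Omega)\times\mathbb R^{I_0}$ and parameters $(w,t)\in L^\infty(\Gamma)\times\mathbb R$. It is of class $C^1$ and holds at the origin. Its derivative there with respect to the unknowns is

$$(z,\gamma)\longmapsto\Big(z-\sum_i\gamma_iz_{h_i},\ \big(F_j'(\bar y)z\big)_{j\in I_0}\Big).$$

This is an isomorphism of $C(\bar\Omega)\times\mathbb R^{I_0}$: by (4.1), the unique preimage of $(\omega,\sigma)$ is given by $\gamma_j=\sigma_j-F_j'(\bar y)\omega$ and $z=\omega+\sum_i\gamma_iz_{h_i}$. By the implicit function theorem [3], (4.4) has a solution for small $(w,t)$ which is $C^1$ in $(w,t)$ and vanishes at the origin. Its derivative solves the linearized system, so that

$$\gamma_j=\ell_j(th-w)+o(|t|+\|w\|_\infty),\qquad z=z_w+\sum_i\gamma_iz_{h_i}+o(|t|+\|w\|_\infty). \tag{4.5}$$

For $t>0$ we now choose $w=tk_t$, where

$$\bar u+tk_t=\max\{u_a,\min\{u_b,\bar u+th\}\}.$$

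Clearly $|k_t|\le|h|$, so the remainders in (4.5) are $o(t)$. By the sign conditions on $h$, for a.e. $x$ we have $k_t(x)=h(x)$ once $t$ is small enough, depending on $x$. Thus $k_t\to h$ in $L^p(\Gamma)$, whence $z_{k_t}\to z_h$ in $C(\bar\Omega)$ and $\ell_j(k_t)\to\ell_j(h)$. Dividing (4.5) by $t$ gives $\gamma/t\to0$ and $z/t\to z_h$. Set

$$v_t=k_t+\sum_i\frac{\gamma_i}{t}\,h_i,\qquad\zeta_t=\frac zt.$$

By (3.4) and (4.4), $y_t$ is the state of $u_t$. We have (4.3), and (4.2) holds as soon as all $|\gamma_i|\le t$.

It remains to check feasibility for small $t$. Outside $\Gamma_\epsilon$, the control $u_t=\bar u+tk_t$ lies between the bounds by construction. On $\Gamma_\epsilon$ it does so because $\|tv_t\|_\infty\le\epsilon$. The state constraints with $j\in I_0$ hold by (4.2) and $h\in K$, and the others hold by continuity. □

THEOREM 4.2. *Suppose that the local solution $\bar u$ satisfies (4.1). There is exactly one $\bar\lambda\in\mathbb R^m$ such that*

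$$\bar\lambda_j\ge0\ \text{ for }j>m_1,\qquad\bar\lambda_j=0\ \text{ for }j\notin I_0, \tag{4.6}$$

$$\int_\Gamma d\,(u-\bar u)\,dS\ge0\quad\text{whenever }u_a\le u\le u_b, \tag{4.7}$$

*where $d=\bar\varphi\,\bar b_u+\bar g_u\in L^1(\Gamma)$ and $\bar\varphi=\bar\varphi_0+\sum_{j=1}^m\bar\lambda_j\bar\varphi_j$ is the solution of*

$$\begin{cases}-\Delta\bar\varphi+\bar\varphi=\bar f_y+\sum_{j=1}^m\bar\lambda_jF_j'(\bar y)|_\Omega&\text{in }\Omega,\\ \partial_\nu\bar\varphi=\bar b_y\bar\varphi+\bar g_y+\sum_{j=1}^m\bar\lambda_jF_j'(\bar y)|_\Gamma&\text{on }\Gamma.\end{cases} \tag{4.8}$$

*Moreover, $d=0$ a.e. on $\{u_a<\bar u<u_b\}$.*

*Proof.* For $h\in K$, Lemma 4.1, (3.1) and dominated convergence give

$$\ell_0(h)=\lim_{t\downarrow0}\frac{J(y_t,u_t)-J(\bar y,\bar u)}{t}\ge0.$$

Define $\bar\lambda_j=-\ell_0(h_j)$ for $j\in I_0$ and $\bar\lambda_j=0$ otherwise. If $j\in I_0$ and $j>m_1$, then $-h_j\in K$, which proves (4.6). If $u_a\le u\le u_b$ and $v=u-\bar u$, then $v-\sum_i\ell_i(v)h_i\in K$. Applying $\ell_0$ and using (3.3), we get

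$$0\le\ell_0(v)+\sum_i\bar\lambda_i\ell_i(v)=\int_\Gamma d\,v\,dS.$$

This is (4.7), and (4.8) holds by linearity.

Now let $\bar\lambda$ be any vector satisfying (4.6) and (4.7). Take $u=u_a$ where $d>0$ and $u=u_b$ elsewhere. The integrand in (4.7) is then nonpositive, hence zero, so $d=0$ a.e. on $\{u_a<\bar u<u_b\}$. Consequently $0=\int_\Gamma d\,h_j\,dS=\ell_0(h_j)+\bar\lambda_j$ for $j\in I_0$, which proves uniqueness. □

By uniqueness, these are the multipliers of [4, Theorem 4.1].

**5. Second Order Necessary Optimality Conditions.** We keep $\bar\lambda$, $\bar\varphi$ and $d$ from Theorem 4.2. The following is Theorem 5.2 of [4].

THEOREM 5.1. *Under the assumptions of sections 2 and 3, let $\bar u$ be a local solution of* (P) *satisfying (4.1). Let $h\in L^\infty(\Gamma)$ be such that, for $j\in I_0$,*

$$\int_\Gamma\bar\varphi_j\bar b_uh\,dS\ \begin{cases}=0&\text{if }j\le m_1\text{ or }\bar\lambda_j>0,\\ \le0&\text{if }j>m_1\text{ and }\bar\lambda_j=0,\end{cases} \tag{5.1}$$

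*and, for a.e. $x\in\Gamma$,*

$$h(x)\ \begin{cases}=0&\text{if }\bar u(x)\in\{u_a(x),u_b(x)\}\text{ and }d(x)\ne0,\\ \ge0&\text{if }\bar u(x)=u_a(x)\text{ and }d(x)=0,\\ \le0&\text{if }\bar u(x)=u_b(x)\text{ and }d(x)=0.\end{cases} \tag{5.2}$$

*Then, with $z_h$ given by (3.2),*

$$\begin{aligned}&\int_\Omega\bar f_{yy}z_h^2\,dx+\sum_{j=1}^m\bar\lambda_jF_j''(\bar y)[z_h,z_h]\\&\quad+\int_\Gamma\Big[(\bar\varphi\bar b_{yy}+\bar g_{yy})z_h^2+2(\bar\varphi\bar b_{yu}+\bar g_{yu})z_hh+(\bar\varphi\bar b_{uu}+\bar g_{uu})h^2\Big]dS\ \ge\ 0.\end{aligned} \tag{5.3}$$

*Proof.* By (5.1) and (5.2) we have $h\in K$. Let $u_t=\bar u+tv_t$ and $y_t=\bar y+t\zeta_t$ be given by Lemma 4.1. Since $d$ vanishes on $\{u_a<\bar u<u_b\}$, we have $d\,h_i=0$ and, by (5.2), $d\,h=0$ a.e. Also $\bar\lambda_j\ell_j(h)=0$ for $j\in I_0$, by (5.1). Therefore (4.2) and (4.6) give

$$d\,v_t=0\ \text{ a.e.},\qquad\bar\lambda_jF_j(y_t)=\bar\lambda_jF_j(\bar y)=0\quad(1\le j\le m). \tag{5.4}$$

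Let $\bar\mu=\mu_0+\sum_{j=1}^m\bar\lambda_j\mu_j$ be the measure in (4.8), and introduce the Lagrangian

$$\mathcal L(z,v)=J(\bar y+z,\bar u+v)+\sum_{j=1}^m\bar\lambda_jF_j(\bar y+z)+\int_\Gamma\bar\varphi\,N(z,v)\,dS-\langle\bar\mu,z\rangle.$$

If $\bar y+z$ is the state of $\bar u+v$, the last two terms cancel, by (3.4) and (2.5).

Fix a small $t>0$ and put $\rho(s)=\mathcal L(s\zeta_t,sv_t)$ for $0\le s\le t$. By (2.2), (3.1) and $\bar\varphi\in L^1(\Gamma)$, we may differentiate twice under the integral signs. In $\rho'(0)$ the terms containing $\zeta_t$ cancel, by the definition of $\bar\mu$. Thus (5.4) and local optimality yield

$$\rho'(0)=\int_\Gamma d\,v_t\,dS=0,\qquad\rho(t)=J(y_t,u_t)\ge J(\bar y,\bar u)=\rho(0).$$

By Taylor's formula, $\rho''(s_t)\ge0$ for some $s_t\in(0,t)$. Writing $H=g+\bar\varphi\,b$, this reads

$$\int_\Omega f_{yy}\zeta_t^2\,dx+\sum_{j=1}^m\bar\lambda_jF_j''[\zeta_t,\zeta_t]+\int_\Gamma\big(H_{yy}\zeta_t^2+2H_{yu}\zeta_tv_t+H_{uu}v_t^2\big)\,dS\ge0, \tag{5.5}$$

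where all derivatives are evaluated at $(\bar y+s_t\zeta_t,\ \bar u+s_tv_t)$.

Let $t\downarrow0$ along a sequence. By (4.2) and (4.3), $\zeta_t$ and $v_t$ are uniformly bounded, so the point of evaluation tends uniformly to $(\bar y,\bar u)$. By (4.3), the integrands in (5.5) converge a.e. to those in (5.3). For a fixed large $M$, they are dominated by constant multiples of $\psi_M^1$ and $\psi_M^2+C_M|\bar\varphi|$, respectively. The terms with $F_j''$ converge because $F_j$ is $C^2$ and $\zeta_t\to z_h$ in $C(\bar\Omega)$. Hence (5.5) passes to the limit and gives (5.3). □

REMARK 5.2. Suppose that $u_a=0$, $u_b=1$ and $h=-1$ on a part of $\Gamma$ where $0<\bar u<1$ and the essential infimum of $\bar u$ is zero. There $\bar u+th$ violates the lower bound on a set of positive measure for every $t>0$, which is the reason for the density step in [4]. In Lemma 4.1 we get $k_t=-\min\{1,\bar u/t\}$ on that part, so $k_t$ does not tend to $h$ in $L^\infty(\Gamma)$. This does no harm, because $w$ is a free parameter in (4.4). The remainders in (4.5) require only that $k_t$ be bounded in $L^\infty(\Gamma)$, and the linear terms only that it converge in $L^p(\Gamma)$.
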